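# Sharp Bounds on the Convexity of the Optimal Cost in a Finite-Horizon Production Inventory Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the finite-horizon production model with time-varying demand and deteriorating items, the least inventory cost $s_n$ of $n$ runs is known to be convex in $n$. We determine how far this can be strengthened in terms of the smoothness of the demand, which is assumed to lie strictly between zero and the production rate. The second difference $w_n=s_{n-1}-2s_n+s_{n+1}$ is the length of the range of setup costs for which $n$ runs are optimal. If the demand has a derivative of bounded variation, then $w_n\ge cn^{-3}$. If it is Hölder of order $r$, then $\log(1/w_n)$ is $O(n^{1-r/2})$ for $1\le r<2$, and at most $r^{-n/2+o(n)}$ for $0<r<1$. Each rate is attained, along a subsequence, by a single demand function. For Lipschitz demand we also find the best constant in the exponent.

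## 1. Introduction

This paper deals with the choice of the number of production runs for a deteriorating item over a finite horizon. The usual method computes the least inventory cost $s_n$ for $n=1,2,\dots$ and stops when one more run saves less than the setup cost. Its justification is that $s_n$ is convex.

Convexity was proved for time-proportional demand by Resh et al. [2], and for a general class of cycle costs by Benkherouf and Gilding [3]. Benkherouf and Boushehri [1] obtained it for a finite production rate with deterioration, under two conditions on the demand, called (A1) and (A2). Related production models are treated in [4, 5]. Convexity alone needs neither condition, because it follows from submodularity of the cycle cost: see Denardo et al. [6] and Aggarwal et al. [7].

These results give the sign of $w_n=s_{n-1}-2s_n+s_{n+1}$ but not its size. The size is the length of the interval of setup costs on which $n$ runs are optimal, so it sets the accuracy that the stopping test needs. Such stability intervals were studied in discrete time by Richter [8]. We know of no earlier sharp bounds on $w_n$ over classes of demand functions.

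Let the demand $D$ lie strictly between $0$ and the production rate $p$ on $[0,H]$. We prove the following bounds, in which $c$ and $C$ do not depend on $n$.

| Demand | Lower bound on $w_n$ |
|---|---|
| $D'$ of bounded variation, as under (A1) | $cn^{-3}$ |
| $D'$ Hölder with exponent $r-1$, $1<r<2$ | $\exp(-Cn^{1-r/2})$ |
| $D$ Lipschitz | $cn^{-3}\exp(-\sqrt{\Omega Hn})$ |
| $D$ Hölder with exponent $r$, $0<r<1$ | $\exp(-Cr^{-n/2}\log n)$ |

Here $\Omega$ is the essential oscillation of the derivative of $\log\{D/(p-D)\}$. We then show that the power $3$, the exponent $1-r/2$, the constant $\sqrt{\Omega H}$ and the base $r^{-1/2}$ are all best possible. The examples for the two middle rows are nondecreasing.

Two ideas come from the theory of the Frenkel–Kontorova chain. One is the crossing argument of Aubry and Le Daeron [9]. The other is the physical picture in which distant defects of a pinned chain interact exponentially weakly [10]. Our defects are extra production runs.

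Section 2 describes the model, and Section 3 compares optimal schedules with one another. The bounds and the examples are in Section 4. Section 5 discusses their consequences.

## 2. Mathematical Model

We use the model of [1], under the following assumptions:

1. one item is produced over the horizon $[0,H]$;
2. each cycle consists of a run at the constant rate $p$ followed by an idle period;
3. stock deteriorates at a constant rate $\alpha\ge0$;
4. stock is zero at both ends of each cycle, and there are no shortages;
5. the demand rate $D$ is continuous and $0<D<p$ on $[0,H]$.

Let $K$ be the setup cost, $c_h$ the holding cost and $c_1$ the unit cost. We choose units so that $p=1$ and $c_h+\alpha c_1=1$, and we put
$$g=\log\frac{D}{1-D}.$$

In a cycle $[x,y]$, production stops at the time $z=z(x,y)$ defined by $\int_x^ze^{\alpha t}dt=\int_x^ye^{\alpha t}D(t)\,dt$. By [1, Lemma 2.1 and (4.2)], the holding and deterioration cost of the cycle is
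$$R(x,y)=\frac1\alpha\Big(z-x-\int_x^yD\Big).\tag{2.1}$$
For $\alpha=0$ it is $\int_x^y(t-x)D(t)\,dt-\frac12(\int_x^yD)^2$, and everything below remains valid.

Write
$$E(t)=e^{\alpha(t-z)},\qquad P=\int_x^zE=\int_x^yED,\qquad Q=\int_z^yE=\int_x^yE\,(1-D).$$
Differentiation gives $z_x=(1-D(x))E(x)$ and $z_y=D(y)E(y)$. Hence
$$P_x=-E(x)(1-z_x),\quad P_y=E(x)z_y,\quad Q_x=-E(y)z_x,\quad Q_y=E(y)(1-z_y),\tag{2.2}$$
$$R_x=-(1-D(x))P,\quad R_y=D(y)Q,\quad -R_{xy}=(1-D(x))D(y)E(x)E(y).\tag{2.3}$$
Thus $\mu_1\le-R_{xy}\le\mu_2$ for positive constants $\mu_1,\mu_2$. For $x\le x'\le y\le y'$, integration gives
$$R(x,y')+R(x',y)-R(x,y)-R(x',y')=\mu\,(x'-x)(y'-y)\tag{2.4}$$
for some $\mu\in[\mu_1,\mu_2]$. In particular, merging adjacent cycles of lengths $T$ and $T'$ adds between $\mu_1TT'$ and $\mu_2TT'$ to the cost.

A *$k$-schedule* on $[\xi,\eta]$ is a sequence $\xi=t_0\le\dots\le t_k=\eta$. Its cost is $S(t)=\sum R(t_{i-1},t_i)$. Let $s_k(\xi,\eta)$ be the least such cost, and set
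$$s_n=s_n(0,H),\qquad w_n=s_{n-1}-2s_n+s_{n+1}\quad(n\ge2).$$
By convexity, $n\ge 2$ minimizes $nK+s_n$ exactly when $s_n-s_{n+1}\le K\le s_{n-1}-s_n$. This interval has length $w_n$.

For $0<r\le1$, let $\mathcal H^r$ be the class of demands that are Hölder with exponent $r$. For $1<r<2$, it is the class of those whose derivative is Hölder with exponent $r-1$. The corresponding seminorm is $[D]_r$. The letters $c,C$ denote positive constants that may change from line to line and do not depend on the number of cycles.

## 3. Technical Preliminaries

The first lemma collects basic facts. Its second part is the classical interleaving property [6, 9], which we prove in the strict form needed later.

**Lemma 3.1.** *Let $t$ be an optimal $k$-schedule on $[\xi,\eta]$, where $\xi<\eta$.*

1. *Every cycle has length between $c(\eta-\xi)/k$ and $C(\eta-\xi)/k$, where $c,C$ depend only on $\mu_1/\mu_2$. Moreover,*
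$$\log P(t_i,t_{i+1})-\log Q(t_{i-1},t_i)=g(t_i),\qquad0<i<k.\tag{3.1}$$
2. *Let $t'$ be an optimal $k$-schedule on a different interval $[\xi',\eta']$, with $\xi\le\xi'<\eta'$ and $\eta\le\eta'$. Then $t_i<t_i'$ for $0<i<k$.*

*Proof.* Let $T_-\le T_+$ be the extreme cycle lengths. If they differ, halve a longest cycle and then merge a shortest original cycle with a neighbour. Optimality gives $\mu_1T_+^2/4\le\mu_2T_-T_+$, which proves the bounds on lengths. Equation (3.1) is the first-order condition, by (2.3).

For the second part, (2.4) shows that the coordinatewise minimum and maximum satisfy
$$S(t\wedge t')+S(t\vee t')\le S(t)+S(t').$$
So both are optimal on their intervals, and equality holds.

The left side of (3.1) is strictly increasing in $t_{i-1}$ and in $t_{i+1}$. If $t\wedge t'$ and $t\vee t'$ agreed at an interior index, they would therefore agree at its neighbours, and hence everywhere. Thus $t_i\ne t_i'$ for $0<i<k$. Equality above excludes a strict change of sign of $t_i'-t_i$ between consecutive indices. Since this difference is positive at one end, it is positive at all interior indices. ∎

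Consecutive parts of optimal schedules are optimal. It follows that an optimal $k$-schedule $x$ and an optimal $(k+1)$-schedule $y$ on $[0,H]$ satisfy
$$x_{i-1}<y_i<x_i,\qquad1\le i\le k.\tag{3.2}$$

Next, let $t$ and $t'$ both satisfy (3.1) at an index $i$, with $t_i\ne t_i'$. Suppose that the six points involved lie in an interval of length $O(h)$, and that the four cycles have length at least $ch$, where $h$ is small. Put
$$d_j=t_j'-t_j,\qquad v_j=d_j-d_{j-1},\qquad t^\theta=t+\theta d,\qquad\frac1{\ell_j}=\int_0^1\frac{d\theta}{t_j^\theta-t_{j-1}^\theta}.$$
The number $\ell_j$ lies between the minimum and the arithmetic mean of $t_j-t_{j-1}$ and $t_j'-t_{j-1}'$. We write $g[a,b]=(g(b)-g(a))/(b-a)$.

**Lemma 3.2.** *In this situation,*
$$A_iv_{i+1}-B_iv_i=g(t_i')-g(t_i)-W_id_i,\tag{3.3}$$
*where $c/h\le A_i,B_i\le C/h$. If $D\in\mathcal H^r$ with $r<1$, then $W_i=O(h^{r-1})$. If $D$ is Lipschitz, then $\ell_{i+1}/\ell_i=1+O(h)$ and*
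$$v_{i+1}=(1+O(h))v_i+q_id_i,\qquad q_i=\ell_i\big(g[t_i,t_i']-\overline W_i+O(h)\big),\tag{3.4}$$
*where $\overline W_i$ is a weighted mean of the numbers $g[t_{j-1}^\theta,t_j^\theta]$ with $j\in\{i,i+1\}$ and $0\le\theta\le1$. The constants depend on $D$ only through $\min D$, $\max D$ and its Hölder or Lipschitz constant.*

*Proof.* Evaluate $P$ at $(t_i^\theta,t_{i+1}^\theta)$ and $Q$ at $(t_{i-1}^\theta,t_i^\theta)$. Subtracting the two instances of (3.1) gives (3.3) with
$$A_i=\int_0^1\frac{P_y}Pd\theta,\quad B_i=-\int_0^1\frac{Q_x}Qd\theta,\quad W_i=\int_0^1\Big(\frac{P_x+P_y}P-\frac{Q_x+Q_y}Q\Big)d\theta.$$
The bounds on $A_i,B_i$ follow from (2.2). For each cycle $[x,y]$, (2.2) also gives
$$P_x+P_y=E(x)\zeta,\qquad Q_x+Q_y=-E(y)\zeta,\qquad\zeta=z_x+z_y-1.$$
Since $\zeta=D(y)-D(x)+O(h)$, the Hölder case follows.

Let $D$ be Lipschitz and put $D_*=D(t_i)$. Up to factors $1+O(h)$, we have
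$$P=D_*(y-x),\quad Q=(1-D_*)(y-x),\quad P_y=D_*,\quad-Q_x=1-D_*.$$
By (3.1), adjacent cycle lengths have ratio $1+O(h)$. Consequently $A_i$, $B_i$ and $1/\ell_{i+1}$ all equal $(1+O(h))/\ell_i$. Integration by parts gives
$$\zeta=\int_x^yED'=D_*(1-D_*)(g(y)-g(x))+O(h^2).$$
The integrand of $W_i$ is therefore
$$(1-D_*)\,g[t_i^\theta,t_{i+1}^\theta]+D_*\,g[t_{i-1}^\theta,t_i^\theta]+O(h).$$
Dividing (3.3) by $A_i$ gives (3.4). ∎

## 4. Convexity of the Optimal Cost

We prove the lower bounds first and then construct the examples.

**Theorem 4.1.** *For every demand as in Section 2, $w_n>0$ for all $n\ge2$. If $D\in\mathcal H^r$ with $0<r<1$, then*
$$w_n\ge\exp(-Cr^{-n/2}\log n).$$

*Proof.* Let $t$ and $y$ be optimal schedules on $[0,H]$ with $n-1$ and $n+1$ cycles, and put $d_i=y_{i+1}-t_i$. Then $d_0\ge c/n$ and $d_{n-1}\le-c/n$. Choose $j$ with $d_j>0\ge d_{j+1}$, and form the $n$-schedules
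$$a=(t_0,\dots,t_j,y_{j+2},\dots,y_{n+1}),\qquad b=(y_0,\dots,y_{j+1},t_{j+1},\dots,t_{n-1}).$$
By (2.4), $S(a)+S(b)\le S(t)+S(y)$, so
$$w_n\ge(S(a)-s_n)+(S(b)-s_n).$$

Since $y$ satisfies the first-order conditions, the derivative of $S(a)$ with respect to its point $y_{j+2}$ is
$$R_y(t_j,y_{j+2})-R_y(y_{j+1},y_{j+2})\ge\mu_1d_j>0.$$
Thus $a$ is not optimal, and $w_n>0$. Similarly, the derivative of $S(b)$ with respect to its point $y_{j+1}$ is at most $-\mu_1|d_{j+1}|$.

Now let $D\in\mathcal H^r$, and put $M_i=\max(|d_i|,|d_{i+1}|)$. By (2.3), these derivatives are Hölder with exponent $r$. If $M_j=d_j$, move the point of $a$ to the left by $cM_j^{1/r}$. Otherwise move the point of $b$ to the right by that amount. There is room for this when $c$ is small, because the cycle being shortened has length at least $M_j$. We obtain
$$w_n\ge cM_j^{1+1/r}.\tag{4.1}$$

Write (3.1) as $P=e^gQ$, and subtract its instances at $t_i$ and $y_{i+1}$. The functions $P,Q$ have bounded derivatives, and $P_y,-Q_x\ge c$. The mean value theorem gives
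$$|d_{i\pm1}|\le C(|d_{i\mp1}|+|d_i|^r),\qquad1\le i\le n-2.$$
Hence $M_i\le CM_{i-1}^r$ and $M_{i-1}\le CM_i^r$. One of the indices $0$ and $n-2$ is at a distance $l\le n/2$ from $j$, so
$$c/n\le C^{1/(1-r)}M_j^{r^l}.$$
Together with (4.1), this proves the bound. ∎

For Lipschitz $D$, let $\omega(\delta)$ be the supremum of the essential oscillation of $g'$ over subintervals of $[0,H]$ of length at most $\delta$.

**Theorem 4.2.** *If $D$ is Lipschitz, then*
$$w_n\ge cn^{-3}\exp\big(-\sqrt{Hn\,\omega(C/n)}\big).\tag{4.2}$$
*In particular, $w_n\ge\exp(-Cn^{1-r/2})$ when $D\in\mathcal H^r$ with $1\le r<2$. If $D$ is Lipschitz and $D'$ has bounded variation, then $w_n\ge cn^{-3}$.*

*Proof.* By Theorem 4.1 we may take $n$ large. Put $h=1/n$ and $k=n-1$, and let $y$ be an optimal $(n+1)$-schedule. Then
$$s_{n+1}=R(0,y_1)+s_k(y_1,y_n)+R(y_n,H),$$
$$2s_n\le R(0,y_1)+s_k(y_1,H)+s_k(0,y_n)+R(y_n,H).$$
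So $w_n\ge F(0)-F(y_1)$, where $F(\xi)=s_k(\xi,H)-s_k(\xi,y_n)$. Both terms of $F$ are Lipschitz in $\xi$, as one sees by rescaling schedules affinely.

Take $\xi\in(0,y_1)$ at which both terms are differentiable. Let $t$ and $t'$ be optimal $k$-schedules on $[\xi,y_n]$ and $[\xi,H]$, and put $d=t'-t$. By Lemma 3.1, $d_0=0$, $d_i>0$ for $i>0$, and $ch\le d_k\le Ch$. Varying only the first point of each schedule shows that
$$-F'(\xi)=R_x(\xi,t_1)-R_x(\xi,t_1')\ge\mu_1d_1.$$
Therefore
$$w_n\ge ch\,\inf d_1,\tag{4.3}$$
where the infimum is over all such $\xi,t,t'$.

There is a bounded $l\ge1$ with $t_{k-l}'<t_k$. Applying Lemma 3.1 to $(t_0',\dots,t_{k-l}')$ and $(t_l,\dots,t_k)$ gives $t_i'<t_{i+l}$ for $i\le k-l$. Hence $d_i=O(h)$ for all $i$, and Lemma 3.2 applies.

Let $\omega_i$ be the essential oscillation of $g'$ on $[t_{i-1},t_{i+1}']$. Both $g[t_i,t_i']$ and $\overline W_i$ are averages of $g'$ over this interval, so
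$$|q_i|\le\ell_i(\omega_i+Ch).$$
For weights $\lambda_i\ge ch$ with $\lambda_{i+1}/\lambda_i=1+O(h)$, define
$$N_i=d_i+|v_i|/\lambda_i,\qquad\rho_i=\max(\lambda_i,|q_i|/\lambda_i).$$
By (3.4),
$$N_{i+1}\le(1+Ch)\Big\{d_i+(1+\lambda_i)\Big(\frac{|v_i|}{\lambda_i}+\rho_id_i\Big)\Big\}\le(1+Ch)(1+\rho_i+\lambda_i\rho_i)N_i.$$
Since $N_1\le Cd_1/h$ and $N_k\ge ch$, we get
$$d_1\ge ch^2\exp\Big(-\sum_{i<k}(\rho_i+\lambda_i\rho_i)\Big).\tag{4.4}$$

To prove (4.2), choose $\lambda_i^2=\ell_i(\omega(Ch)+Ch)$, so that $\rho_i=\lambda_i$. As $\sum\ell_i\le H$, we have $\sum\lambda_i^2=O(1)$. The Cauchy–Schwarz inequality gives
$$\sum\lambda_i\le\sqrt{Hn\,\omega(Ch)}+O(1).$$
Now (4.3) and (4.4) yield (4.2). For $D\in\mathcal H^r$ we have $\omega(\delta)=O(\delta^{r-1})$, which gives the second assertion.

If $D'$ has bounded variation, so does $g'$. The intervals $[t_{i-1},t_{i+1}']$ have bounded overlap, and so $\sum\omega_i=O(1)$. The choice $\lambda_i=h$ gives $\rho_i\le C(\omega_i+h)$, and the sum in (4.4) is bounded. ∎

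*Remark 4.3.* Condition (A1) of [1], taken at $x=0$, says that
$$\frac{D'(u)}{D(u)\{1+2\alpha\int_0^ue^{\alpha t}D(t)\,dt\}}$$
is nonincreasing on $[0,H]$. It forces $D'$ to have bounded variation. So (A1) alone gives $w_n\ge cn^{-3}$.

For every demand, halving a longest cycle and merging two cycles show that
$$cN^{-2}\le s_N-s_{N+1}=\sum_{n>N}w_n\le CN^{-2}.$$
Thus the order $n^{-3}$ cannot be improved for any demand. It also follows that $w_n=o(n^{-3})$ can hold only along a subsequence.

We turn to the examples. The plan is to perturb a smooth demand so that an extra run can be inserted, with equal savings, near either end of the horizon. In between, the runs are held close to prescribed times. The two insertions then hardly interact, and the second saves almost as much as the first.

Fix $0<r<2$, a $C^\infty$ demand $D_0$, a positive $C^\infty$ function $f$ on $[0,H]$, and $0<\varepsilon<H/4$. Put
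$$m=\sqrt{D_0(1-D_0)},\qquad\tau(t)=\int_0^tm,\qquad L=\tau(H),\qquad U=[\varepsilon,H-\varepsilon].$$
Fix a function $\Psi$ of period $1$ that is positive and $C^\infty$ away from the integers. Near $0$ we require $\Psi(u)=u^2/2$ if $r\ge1$, and $\Psi(u)=|u|^{1+r}$ if $r<1$.

Let $\chi_{-1}$ be a smooth function with values in $[0,1]$, equal to $0$ on $[0,\varepsilon/2]$ and to $1$ on $[\varepsilon,H]$. Put $\chi_1(t)=\chi_{-1}(H-t)$ and $\chi_0=\chi_{-1}\chi_1$, and define $\chi_\sigma$ for $-1\le\sigma\le1$ by piecewise linear interpolation in $\sigma$. Each $\chi_\sigma$ equals $1$ on $U$ and vanishes on an end interval of length $\varepsilon/2$.

For large $k$, put $h=1/k$. Let $x$ be an optimal $k$-schedule on $[0,H]$ for $D_0$, and let $T_i=x_i-x_{i-1}$. Define
$$\psi(t)=h^{r-1}T_i^2\,\chi_\sigma(t)f(t)\,\Psi\Big(\frac{t-x_{i-1}}{T_i}\Big),\qquad x_{i-1}\le t\le x_i,$$
$$\phi=\psi'+\alpha\psi,\qquad D=D_0+\phi.\tag{4.5}$$
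Then $\psi\ge0$, both $\psi$ and $\phi$ vanish at each $x_i$, and $\phi=O(h^r)$. If $r<1$, then $[\phi]_r=O(1)$. If $r\ge1$, then $\phi$ is $C^\infty$ and
$$\phi'=h^{r-1}\chi_\sigma f\,\Psi''+O(h^r),\qquad\phi''=O(h^{r-2}).\tag{4.6}$$
In the next two lemmas $k\to\infty$, and all estimates are uniform in $\sigma$. Let $i_-,\dots,i_+$ be the indices $i$ for which $[x_{i-1},x_{i+1}]\subset U$.

**Lemma 4.4.** *For large $k$, the schedule $x$ is optimal for $D$. Moreover, for some $\sigma$ there are two optimal $(k+1)$-schedules $y,y'$ for $D$ such that*
$$d_i=x_i-y_i\quad\text{and}\quad d_i'=y_{i+1}'-x_i$$
*are positive and $o(h)$, uniformly for $i_-\le i\le i_+$.*

*Proof.* Let $R_0,S_0$ denote costs under $D_0$. For the demand $D_0+\theta\phi$ we have $\partial_\theta z=E(y)\psi(y)-E(x)\psi(x)$ in a cycle $[x,y]$. Hence
$$\partial_\theta R(x,y)=P\psi(x)+Q\psi(y)-\int_x^y\psi.$$
Integrating in $\theta$, we find for every schedule $t$ on $[0,H]$ that
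$$S(t)=S_0(t)+\sum_i\pi_i\psi(t_i)-\int_0^H\psi,\qquad\pi_i\ge c(t_{i+1}-t_{i-1}),\tag{4.7}$$
where the sum is over interior indices. This sum is nonnegative and vanishes for $t=x$. So $x$ remains optimal.

We next expand $S_0$. By (2.3) and Taylor's formula,
$$R_0(a,b)=\tfrac12\Delta^2+\kappa(a)\Delta^3+O(\Delta^4),\qquad\Delta=\tau(b)-\tau(a),$$
with $\kappa$ smooth. Let $t$ have $n\in\{k,k+1\}$ cycles, each of length $O(h)$, and write
$$\Delta_i=\tau(t_i)-\tau(t_{i-1})=Lh+e_i,\qquad\mathcal E(t)=\sum e_i^2.$$
The sum $\sum e_i$ does not depend on $t$. Also $\Delta_i^3=L^2h^2\Delta_i+O(h^2|e_i|)$, and $\sum\kappa(t_{i-1})\Delta_i=\int\kappa\,d\tau+O(h)$. By the Cauchy–Schwarz inequality,
$$S_0(t)=\gamma_{n,k}+\tfrac12\mathcal E(t)+O\big(h^{3/2}\mathcal E(t)^{1/2}+h^3\big),\tag{4.8}$$
with $\gamma_{n,k}$ independent of $t$. Comparing $x$ with the $k$-schedule having all $e_i=0$ gives
$$\mathcal E(x)=O(h^3),\qquad T_i=(1+o(1))\,Lh/m(x_i).\tag{4.9}$$

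An end interval on which $\chi_\sigma=0$ contains $j\ge ck$ consecutive cycles of $x$. Their total $\tau$-length is $jLh+O(h)$, by (4.9). Replace them by $j+1$ cycles of equal $\tau$-length. The resulting $(k+1)$-schedule has $\mathcal E=O(h^3)$, and $\psi$ vanishes at all its points. By (4.7), (4.8) and Lemma 3.1, every optimal $(k+1)$-schedule $y$ for $D$ therefore satisfies
$$\mathcal E(y)+h\sum\psi(y_i)=O(h^3).\tag{4.10}$$

Put $u_i=(x_i-y_i)/T_i$ for $1\le i\le k$. By (3.2), $0<u_i<1$. We have $u_i=(\tau(x_i)-\tau(y_i))/(Lh)+o(1)$, so the bounds on $\mathcal E(x)$ and $\mathcal E(y)$ give
$$u_1=o(1),\qquad u_k=1-o(1),\qquad|u_i-u_j|\le C\sqrt{h|i-j|}+o(1).\tag{4.11}$$
The second term of (4.10) gives
$$h\sum\chi_\sigma(y_i)\Psi(1-u_i)=O(h^{2-r})=o(1).\tag{4.12}$$

Fix a small $\delta>0$, and suppose that $y_i\in U$ and $\delta\le u_i\le1-\delta$. By (4.11), at least $c(\delta)k$ indices $j$ then have $y_j\in U$ and $\delta/2\le u_j\le1-\delta/2$. This contradicts (4.12) for large $k$. Consecutive $u_i$ differ by $o(1)$, so there are only two possibilities:

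- $u_i=o(1)$ for all $y_i\in U$, in which case we call $y$ *late*;
- $u_i=1-o(1)$ for all $y_i\in U$, in which case we call $y$ *early*.

For $\sigma=1$ the argument applies with $[0,H-\varepsilon]$ in place of $U$, and $u_1=o(1)$ forces $y$ to be late. For $\sigma=-1$, it is likewise early.

Fix a large $k$. Late and early schedules are distinguished by the closed conditions $u_{i_-}\le\frac12$ and $u_{i_-}\ge\frac12$. The cost is continuous in $(\sigma,y)$. So the set of $\sigma$ admitting a late optimum and the set admitting an early optimum are closed. They are nonempty and cover $[-1,1]$, and hence they meet. At a common point, take $y$ late and $y'$ early. ∎

**Lemma 4.5.** *For the value of $\sigma$ in Lemma 4.4,*
$$\log\frac1{w_{k+1}}\ge(1-o(1))\,k^{1-r/2}\int_U\sqrt{\frac f{Lm}}\qquad\text{if }1\le r<2,\tag{4.13}$$
$$\log\log\frac1{w_{k+1}}\ge(1-o(1))\,\frac{k\log(1/r)}{2L}\int_Um\qquad\text{if }0<r<1.\tag{4.14}$$

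*Proof.* For $i_-\le j<i_+$ we have $y_j<y_{j+1}'<y_{j+1}<y_{j+2}'$. The schedules
$$(y_0,\dots,y_j,y_{j+2}',\dots,y_{k+1}'),\qquad(y_0',\dots,y_{j+1}',y_{j+1},\dots,y_{k+1})$$
have $k$ and $k+2$ cycles. Comparing their total cost with $S(y)+S(y')=2s_{k+1}$ by (2.4) gives
$$w_{k+1}\le\mu_2(d_j+d_j')(d_{j+1}+d_{j+1}').\tag{4.15}$$

Apply Lemma 3.2 for $i_-<i<i_+$, with $(t_i,t_i')=(y_i,x_i)$ or with $(t_i,t_i')=(x_i,y_{i+1}')$. The argument and the choice of $j$ are the same for both pairs, so we write $d$ for either difference.

*The case $r\ge1$.* Within distance $O(h)$ of $x_i$,
$$g'=\frac{D_0'(x_i)+\phi'}{m(x_i)^2}+O(h).$$
On $[t_i,t_i']$, (4.6) gives $\phi'=h^{r-1}f(x_i)+O(h^r)$. The ends of each interpolated cycle are within $o(h)$ of zeros of $\phi$, so the mean of $\phi'$ over such a cycle is $o(h^{r-1})$. Since $h=o(h^{r-1})$ and $\ell_i=(1+o(1))T_i$, equations (3.4) and (4.9) give
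$$q_i=(1+o(1))\,h^rLf(x_i)/m(x_i)^3.$$

Thus $q_i\ge\lambda_i^2$, where
$$\lambda_i=(1-\eta_k)\sqrt{h^rLf(x_i)/m(x_i)^3}$$
for a suitable sequence $\eta_k\to0$. We have $\lambda_{i+1}/\lambda_i=1+O(h)$ and $\sum\lambda_i^2=O(1)$. By (4.9),
$$\Gamma:=\sum_{i_-<i<i_+}\lambda_i=(1+o(1))\,k^{1-r/2}\int_U\sqrt{\frac f{Lm}}.$$
Choose $j$ so that the parts of this sum with $i\le j$ and with $i>j$ are both $\Gamma/2+O(1)$.

Suppose that $d_{j+1}\ge d_j$. By (3.4), $v_i\ge0$ for $j<i\le i_+$. For $j<i<i_+$, the numbers $N_i=d_i+v_i/\lambda_i$ then satisfy
$$N_{i+1}\ge(1-Ch)\Big\{d_i+(1+\lambda_i)\Big(\frac{v_i}{\lambda_i}+\lambda_id_i\Big)\Big\}\ge(1-Ch)(1+\lambda_i)N_i.$$
As $N_{i_+}=O(1)$, we obtain $\max(d_j,d_{j+1})\le Ce^{-\Gamma/2}$.

If $d_{j+1}<d_j$, argue towards $i_-$ instead. Reversing the indices preserves the recurrence in (3.4), up to a factor $1+O(h)$ in $q_i$, so the same bound holds. Now (4.15) gives $w_{k+1}\le Ce^{-\Gamma}$, which proves (4.13).

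*The case $r<1$.* One of $t_i,t_i'$ is $x_i$, and $d_i=o(h)$. The form of $\Psi$ near the integers gives $g(t_i')-g(t_i)\ge cd_i^r$. Also $|W_i|d_i\le Ch^{r-1}d_i=o(d_i^r)$. Hence (3.3) yields
$$A_i(d_{i+1}-d_i)+B_i(d_{i-1}-d_i)\ge cd_i^r.$$
So if one neighbour of $d_i$ is at most $d_i$, the other is at least $d_i+c_0hd_i^r$, for a fixed $c_0>0$.

Take $j=\lfloor(i_-+i_+)/2\rfloor$. Start at the larger of $d_j,d_{j+1}$ and move away from the other until $i_-$ or $i_+$ is reached. Divide the values met by $(c_0h)^{1/(1-r)}$. This gives positive numbers $\beta_0,\dots,\beta_N$ with
$$N=\tfrac12(i_+-i_-)+O(1),\qquad\beta_{l+1}\ge\beta_l+\beta_l^r,\qquad\beta_N^{1-r}=O(k^r).$$
Whenever $\beta_l\ge1/e$, the mean value theorem gives
$$\beta_{l+1}^{1-r}-\beta_l^{1-r}\ge(1-r)(1+\beta_l^{r-1})^{-r}\ge c.$$
Only the last $O(k^r)$ terms can therefore exceed $1/e$. Applying $\beta_l\le\beta_{l+1}^{1/r}$ to the earlier terms gives
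$$\max(d_j,d_{j+1})\le\beta_0\le\exp\big(-r^{-N+O(k^r)}\big).$$
By (4.9), $i_+-i_-=(1+o(1))(k/L)\int_Um$. Now (4.15) proves (4.14). ∎

Repeating the perturbation on finer and finer scales produces a single demand for each class.

**Theorem 4.6.** *Fix $\alpha\ge0$ and $H>0$.*

1. *For $0<r<1$, there is $D\in\mathcal H^r$ with*
$$\limsup_{n\to\infty}\frac1n\log\log\frac1{w_n}=\frac12\log\frac1r.$$
2. *For $\Omega>0$ and $0<\eta<1$, there is a nondecreasing Lipschitz demand with $0\le g'\le\Omega$ almost everywhere such that, for infinitely many $n$,*
$$w_n\le\exp\big(-(1-\eta)\sqrt{\Omega Hn}\big).$$
3. *For $1<r<2$, there is a nondecreasing $D\in\mathcal H^r$ such that $w_n\le\exp(-cn^{1-r/2})$ for infinitely many $n$.*

*Proof.* In each case we define a nonempty set $\mathcal X$ of $C^\infty$ demands. We show that every $D_0\in\mathcal X$ has arbitrarily small uniform perturbations in $\mathcal X$ for which the required estimate holds strictly at some arbitrarily large $n$. Throughout, $0<\delta\le1/6$.

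For parts 1 and 3, take $f=1$ and a fixed $\Psi$. If $|D_0-\frac12|<\delta$, then Lemma 3.1 bounds $T_i/h$ above and below in terms of $\alpha$ and $H$ only. Scaling in (4.5) gives
$$[\phi]_r\le C_1+o(1),$$
where $C_1$ is independent of $D_0$ and $\varepsilon$. Indeed, all contributions from the variation of $\chi_\sigma$, and from the term $\alpha\psi$, are $o(1)$.

At distances below $\sqrt h$, the Hölder quotients defining $[D_0]_r$ are $o(1)$, because $D_0$ is smooth. At distances above $\sqrt h$, those defining $[\phi]_r$ are $o(1)$, because $\phi=O(h^r)$ and, when $r>1$, $\phi'=O(h^{r-1})$. Hence
$$[D_0+\phi]_r\le\max([D_0]_r,C_1)+o(1).$$
Define $\mathcal X$ by $|D-\frac12|<\delta$ and $[D]_r<C_1+1$, together with $D'>0$ in part 3. These conditions are preserved for large $k$.

In part 3, the integral in (4.13) exceeds $\sqrt H$, because $m\le\frac12$ and $L\le H/2$. So one constant $c$ serves for all $D_0\in\mathcal X$. In part 1, (4.14) with small $\varepsilon$ gives
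$$\log\log(1/w_n)>(1-1/j)\,\tfrac n2\log(1/r)$$
for any prescribed $j$ and all large $n=k+1$. We then extend $D$ by constants outside $[0,H]$ and mollify it slightly. This preserves the bounds defining $\mathcal X$. It also preserves the strict inequality, since each $s_n$ is continuous in $D$ for the uniform norm.

For part 2, put $r=1$ and $\Lambda=\Omega(\frac14-\delta^2)$. Define $\mathcal X$ by $|D-\frac12|<\delta$ and $0<D'<\Lambda$. Given $D_0\in\mathcal X$, take
$$f=(1-\delta)(\Lambda-D_0'),\qquad0<\nu<\min D_0'/\Lambda.$$
Choose $\Psi$ with $-\nu\le\Psi''\le1$. To obtain it, let $\Psi''$ be smooth, even and of period $1$, with mean zero, equal to $1$ near $0$, nonincreasing on $[0,\frac12]$ and at least $-\nu$. Then integrate twice from $0$.

By (4.6), $D_0+\phi\in\mathcal X$ for large $k$. Since $f\le\Lambda$ and $\int_0^HD_0'<2\delta$,
$$\int_U\sqrt{\frac f{Lm}}\ge\frac2{\sqrt{H\Lambda}}\int_Uf\ge\frac{2(1-\delta)}{\sqrt{H\Lambda}}\big(\Lambda(H-2\varepsilon)-2\delta\big).$$
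The right side does not depend on $D_0$ and tends to $\sqrt{\Omega H}$ as $\delta,\varepsilon\to0$. Fix $\delta$ and $\varepsilon$ so that it exceeds $(1-\eta)\sqrt{\Omega H}$, and apply (4.13).

In each case we can now choose $D_1,D_2,\ldots\in\mathcal X$ and $n_1<n_2<\cdots$ successively, so that $D_j$ satisfies the required strict inequality at $n_j$. By continuity, that inequality holds on a closed uniform ball about $D_j$ of some radius $a_j>0$. We make the later choices so that
$$\|D_{l+1}-D_l\|_\infty\le2^{-l}\min_{j\le l}a_j.$$
The uniform limit $D$ lies in all these balls. It satisfies the non-strict forms of the conditions defining $\mathcal X$; in part 3 this follows from the Arzelà–Ascoli theorem. In part 2 these conditions give $0\le g'\le\Omega$. In part 1, the upper bound on the limit superior comes from Theorem 4.1. ∎

Theorems 4.1, 4.2 and 4.6 together give the exact worst-case rates.

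**Corollary 4.7.** *Fix $\alpha\ge0$ and $H>0$.*

1. *For $0<r<1$, the maximum over $\mathcal H^r$ of $\limsup n^{-1}\log\log(1/w_n)$ is $\frac12\log(1/r)$.*
2. *For $1\le r<2$, $\limsup n^{r/2-1}\log(1/w_n)$ is finite for every demand in $\mathcal H^r$ and positive for some.*
3. *For $\Omega>0$, the supremum of $\limsup n^{-1/2}\log(1/w_n)$ over Lipschitz demands with $\omega(H)\le\Omega$ is $\sqrt{\Omega H}$.*

## 5. Conclusion

The convexity theorem of [1] can be strengthened to $w_n\ge cn^{-3}$ under (A1) alone, and that order is optimal. On the Hölder scale, a polynomial bound holds when $D'$ is Lipschitz and fails in every class $\mathcal H^r$ with $r<2$, even for nondecreasing demand. The worst-case rates do not depend on the deterioration rate.

The results bear on both stages of the solution procedure in [1]. For the search over $n$, take $K$ at the centre of the interval on which $n$ runs are optimal. The best plans with $n-1$ and $n+1$ runs then cost only $w_n/2$ more. Identifying the optimal number of runs can thus require comparing costs that are as close as in Theorem 4.6, although little is lost by choosing a neighbouring value.

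For the search over run times, note that (4.3) uses only continuity of $D$. It gives two solutions of (3.1) with a common starting time whose first cycles differ by $O(nw_n)$, but whose end times after $n-1$ cycles differ by at least $c/n$. Varying the right end point instead gives the same statement for the backward recursion used in [1]. For the demands of Theorem 4.6, these recursions therefore amplify errors faster than any power of $n$ along a subsequence.

We have not determined the best lower-order factors in (4.2) or in Theorem 4.1. Demands that touch $0$ or $p$ are also not covered.
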